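# Stochastic Constrained DRO with an Optimal Dependence on the Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

KL-constrained distributionally robust optimization (DRO) can be solved at a cost that does not grow with the sample size, but the known cost is very large. For non-convex losses with range $C$ and regularization $\lambda_0$, the analysis of Qi et al. (2023) gives $\widetilde O(\epsilon^{-3})$ samples with a constant containing $e^{18B}$, where $B=C/\lambda_0$. We give a single-sample algorithm with complexity $O(\bar\kappa\,\epsilon^{-3})$. Here $\bar\kappa$ is the second moment of the adversarial weights near the uncertainty set, all other constants are polynomial, and there is no logarithmic factor. In the worst case $\bar\kappa=O(1+\rho e^B/B)$, where $\rho$ is the radius. We prove a lower bound that matches up to polynomial factors in the problem constants, and up to an absolute constant in an explicit regime. We also show that stationarity of the robust objective itself is strictly harder than stationarity of its usual reformulation, and we attain it with the optimal factor $e^B\epsilon^{-3}$.

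## 1 Introduction

DRO trains a model against the worst reweighting of the data, which helps with imbalanced data and distribution shift. Dual-free methods suit large data sets because they never store the $n$ weights. We study such methods for

$$
\min_{w\in\mathcal W}\ \Phi(w):=\max_{p:\ \mathrm{KL}(p)\le\rho}\ \sum_{i=1}^n p_i\ell_i(w)-\lambda_0\,\mathrm{KL}(p). \tag{1}
$$

Here $p$ ranges over probability vectors, $\mathrm{KL}(p)=\sum_ip_i\log(np_i)$, the set $\mathcal W\subseteq\mathbb R^d$ is closed and convex, and the losses $\ell_i\in[0,C]$ are smooth and possibly non-convex. By duality, $\Phi(w)=\min_{\lambda\ge\lambda_0}F(w,\lambda)$, where

$$
F(w,\lambda)=\lambda\log\Big(\frac1n\sum_{i=1}^ne^{\ell_i(w)/\lambda}\Big)+(\lambda-\lambda_0)\rho. \tag{2}
$$

To our knowledge, the best dual-free guarantee for this problem is Theorem 2 of Qi et al. (2023). Their algorithm ASCDRO finds an $\epsilon$-stationary point of $F$ with $\widetilde O(\epsilon^{-3})$ samples.

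That result leaves three issues open. First, the last display of its proof leads to order $L_F^9\sigma^3\epsilon^{-3}\log^{3/2}(1/\epsilon)$ samples, where $\sigma^2$ is a variance bound and the smoothness constant $L_F$ contains $e^{2B}$, with $B=C/\lambda_0$. Since $\lambda_0$ is meant to be small, the resulting factor $e^{18B}$ is enormous on every data set. Second, the evidence for optimality is a lower bound for a different class of problems, which says nothing about $\lambda_0$ or $\rho$. Third, the guarantee concerns $F$, while the objective of interest is $\Phi$. This raises the following question.

> *What is the true cost of non-convex KL-constrained DRO when the complexity may not depend on $n$, and on which data can the exponential constant be avoided?*

We answer it in three steps.

1. We find stationary points of $F$ with $O(\bar\kappa\epsilon^{-3})$ samples, using one sample and $O(d)$ work per iteration (Theorem 1). The second moment $\bar\kappa$ never exceeds $1+8\rho e^B/B$, and it can be an absolute constant however small $\lambda_0$ is.
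2. We find stationary points of $\Phi$ with $O(e^B\epsilon^{-3})$ samples, again up to polynomial constants (Theorem 2).
3. We prove that the product $e^B\epsilon^{-3}$ is necessary for both criteria (Theorem 3). For $\Phi$, an exponential factor is necessary even when $\bar\kappa\le3$ (Theorem 4).

Each step has its own obstacle. The variance is small only while the weights stay near the uncertainty set, and the estimate that tests this condition is accurate only while the variance is small. We handle this with a guard on the temperature and a maximal inequality for a normalized error. For $\Phi$, the optimal temperature can be exponentially sensitive to the data, so we track all temperatures at once. For the lower bound, every individual loss must be bounded, Lipschitz and smooth, and the algorithm observes loss values. We construct such losses so that any stationary point reveals a hidden string, while each query gives only a few weakly biased coin flips.

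## 2 Related Work

**Table 1.** Dual-free guarantees for non-convex losses, with $G,L,C,\rho,\Delta$ from Section 3 fixed. Powers of $B$ are omitted. All algorithms draw one sample per iteration.

| Result | Stationarity of | Samples | Cost per iteration |
|---|---|---|---|
| ASCDRO (Qi et al., 2023) | $F$ | $e^{18B}\sigma^3\epsilon^{-3}\log^{3/2}(1/\epsilon)$ | $O(d)$ |
| G-SCDRO (Theorem 1) | $F$ | $\bar\kappa\,\epsilon^{-3}\le e^B\epsilon^{-3}$ | $O(d)$ |
| M-SCDRO (Theorem 2) | $\Phi$ | $e^B\epsilon^{-3}$ | $\widetilde O(d)$ |
| Lower bound (Theorem 3) | $F$ or $\Phi$ | $e^B\epsilon^{-3}$ | any |

**Constrained DRO.** Levy et al. (2020) treat convex losses, and Duchi and Namkoong (2021) study statistical rates. Both derive lower bounds from rare, heavily weighted examples, as we do. Zhang et al. (2024) treat non-convex losses over Cressie–Read balls, excluding the KL case, and point out the exponential cost of the known KL guarantee.

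**Regularized DRO.** Qi et al. (2021), Jin et al. (2021) and Zhang et al. (2025) study non-convex problems with a fixed penalty. For penalties with smooth conjugates, Jin et al. show that stationarity of a rescaled dual implies primal stationarity. Theorem 4 rules out such a conversion under a KL constraint, even with a loss polynomial in $B$. The second moment of the weights appears in the analyses of Gladin et al. (2025), Wei et al. (2026) and Iashchinskaia and Gladin (2026). Their rates concern convex losses at a fixed temperature.

**Compositional Optimization.** We use the STORM estimator (Cutkosky and Orabona, 2019), as do Qi et al. (2021, 2023). Our short projected steps follow Fang et al. (2018) and Zhang and Xiao (2021). We pass from a projected step to a subgradient bound as in Xu et al. (2019). Rates without logarithms are known in general settings (Zhang and Xiao, 2021; Jiang et al., 2026). They depend on global variance and smoothness constants, and the variance of $e^{\ell_i/\lambda_0}$ alone can be of order $e^{2B}$.

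**Lower Bounds.** Arjevani et al. (2023) prove an $\Omega(\epsilon^{-3})$ bound under mean-squared smoothness, which does not bound the smoothness of each sample. Peng et al. (2026) settle the complexity of finite sums under individual smoothness. Neither result addresses the dependence on $\lambda_0$ or $\rho$. String guessing was used for convex lower bounds by Braun et al. (2017). Our treatment of its noisy version adapts the density-restoring idea of Göös et al. (2017).

## 3 Preliminaries

**Notations.** We write $\mathbb E_i$ for the average over $i\in[n]$ and $\Pi$ for Euclidean projection. Let $x=(w,\lambda)$ and

$$
Z(x)=\mathbb E_ie^{\ell_i(w)/\lambda},\qquad p_i(x)=\frac{e^{\ell_i(w)/\lambda}}{nZ(x)},\qquad D(x)=\mathrm{KL}(p(x)),\qquad \kappa(x)=n\sum_ip_i(x)^2 .
$$

Following Qi et al. (2023), let $\tilde\lambda=\lambda_0+C/\rho$ and $\mathcal X=\mathcal W\times[\lambda_0,\tilde\lambda]$. We take $B=C/\lambda_0\ge1$ and $0<\rho\le B$, since a larger radius never binds. From here on, $O$, $\Omega$ and $\Theta$ hide only absolute constants.

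**Assumption 1.** Each $\ell_i$ is continuously differentiable near $\mathcal W$. On $\mathcal W$ we have $0\le\ell_i\le C$ and $\|\nabla\ell_i\|\le G$, and $\nabla\ell_i$ is $L$-Lipschitz.

**Assumption 2.** The initial point $x_1\in\mathcal X$ satisfies $D(x_1)\le\rho$ and $F(x_1)-\inf_{\mathcal X}F\le\Delta$, where $\Delta>0$.

**Remark:** Assumption 1 is the one used by Qi et al. (2023), without a bound on $\mathcal W$. By the next lemma, Assumption 2 always holds with $\lambda_1=\tilde\lambda$ and $\Delta=2C$.

Define
$$
\bar G=G+B,\qquad \bar L=L+\bar G^2/\lambda_0,\qquad \bar\kappa=\sup\{\kappa(x):x\in\mathcal X,\ D(x)\le2\rho\}.
$$

**Lemma 1.** Under Assumption 1, the following hold.

(a) $\nabla F=(\sum_ip_i\nabla\ell_i,\ \rho-D)$. The function $D$ is non-increasing in $\lambda$, and $0\le D\le C/\lambda$. On $\mathcal X$ we have $0\le F\le2C$ and $\|\nabla F\|\le\bar G$, and $F$ is $\bar L$-smooth.

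(b) Let $\lambda^*(w)$ be the least $\lambda\ge\lambda_0$ with $D(w,\lambda)\le\rho$. Then $\Phi(w)=F(w,\lambda^*(w))$ and $\nabla\Phi(w)=\nabla_wF(w,\lambda^*(w))$, and $\Phi$ is $\bar L$-smooth.

**Lemma 2.** We have $\bar\kappa\le\min\{n,\ e^B,\ 1+8\rho e^B/B\}$. If $\mathrm{Var}_i(\ell_i(w))\ge8\rho C^2$ for all $w\in\mathcal W$, then $\bar\kappa\le e$.

**Definition 1 (Stationarity).** With $N$ denoting the normal cone, let
$$
\mathcal G_F(x)=\mathrm{dist}\big(0,\nabla F(x)+N_{\mathcal X}(x)\big),\qquad \mathcal G_\Phi(w)=\mathrm{dist}\big(0,\nabla\Phi(w)+N_{\mathcal W}(w)\big).
$$

The first measure is that of Qi et al. (2023). By Lemma 1, $\mathcal G_\Phi(w)=\mathcal G_F(w,\lambda^*(w))$.

**Definition 2 (Oracle Complexity).** In each round the algorithm names two points of $\mathcal W$. A fresh uniform index $i$ is drawn, and the algorithm observes only the value and gradient of $\ell_i$ at both points. The complexity is the number of rounds, also called samples.

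ASCDRO and both of our algorithms work in this model.

## 4 Stochastic Algorithms for Non-convex Losses

The two algorithms share three operations. Fix an integer $m\ge1$ and let $\gamma=\bar G/(2m\bar L)$.

*Tracking.* To estimate $\mathbb E_iX_i(x_t)$ for given features $X_i$, let $S_1$ be the running average of $m$ independent draws of $X_i(x_1)$. Afterwards, draw one fresh index per iteration and set
$$
S_{t+1}=X_i(x_{t+1})+(1-1/m)\big(S_t-X_i(x_t)\big). \tag{3}
$$

*Plug-in estimates.* Let $q_i(w)=(1,\ \ell_i(w)/C,\ \nabla\ell_i(w)/\bar G)$. Given an estimate $S=(s,u,v)$ of $\mathbb E_ie^{\ell_i/\lambda}q_i$, put $\hat s=\max\{s,1\}$ and
$$
\hat g=\Pi_{\{\|\cdot\|\le G\}}\big(\bar Gv/\hat s\big),\qquad \hat D=\frac C\lambda\cdot\frac u{\hat s}-\log\hat s. \tag{4}
$$

*Short step.* For a closed convex set $\mathcal Y$, the operation $\mathrm{Step}_{\mathcal Y}(x,z)$ returns the pair
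$$
y=\Pi_{\mathcal Y}(x-z/\bar L),\qquad x^+=x+\min\{1,\gamma/\|y-x\|\}(y-x). \tag{5}
$$

### 4.1 Guarded Algorithm: G-SCDRO

The first algorithm updates $w$ and $\lambda$ together. When the estimated divergence exceeds $3\rho/2$, it pauses $w$ and raises the temperature.

> **Algorithm 1 (G-SCDRO).** Initialize $S_1$ with the features $X_i(x)=e^{\ell_i(w)/\lambda}q_i(w)$. For $t=1,\dots,T$:
>
> 1. Compute $\hat g_t$ and $\hat D_t$ by (4).
> 2. If $\hat D_t>3\rho/2$, set $y_t=x_t$ and $x_{t+1}=(w_t,\min\{\lambda_t+\gamma,\tilde\lambda\})$.
> 3. Otherwise, set $(y_t,x_{t+1})=\mathrm{Step}_{\mathcal X}\big(x_t,(\hat g_t,\rho-\hat D_t)\big)$.
> 4. Compute $S_{t+1}$ by (3).
>
> Return $\hat x=y_t$ for a uniformly random $t\in[T]$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Let $0<\epsilon\le\rho/2$, $\delta\in(0,1)$ and $\kappa\ge\bar\kappa$. For a sufficiently large absolute constant $c$, set
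$$
K=\Big\lceil\frac{64\bar L\Delta}{\bar G\epsilon}\Big\rceil,\qquad m=\Big\lceil c\kappa\Big(\frac{\bar G^2}{\epsilon^2}+\frac{B^2K}{\rho^2\delta}\Big)\Big\rceil,\qquad T=Km .
$$
Then there is an event $\mathcal E$ of probability at least $1-\delta$ such that the output of Algorithm 1 satisfies
$$
\mathbb E\big[\mathbf 1_{\mathcal E}\min\{\mathcal G_F(\hat x),\rho/2\}\big]\le\epsilon/8 .
$$

**Corollary 1.** Under the same assumptions, Algorithm 1 achieves the following.

(a) $\mathcal G_F(\hat x)\le\epsilon$ with probability at least $3/4$, with complexity
$$
O\Big(\kappa\,\frac{\bar G\bar L\Delta}{\epsilon^3}+\kappa\,\frac{\bar G^2+\bar L^2\Delta^2/\rho^2}{\epsilon^2}\Big).
$$

(b) $\mathbb E\,\mathcal G_F(\hat x)\le\epsilon$, with complexity $O\big(\kappa\,\bar G^3(\bar G+\bar L\Delta/\rho)^2\rho^{-2}\epsilon^{-3}\big)$.

**Remark:** The choice $\kappa=1+8\rho e^B/B$ is always valid. Part (b) therefore improves the complexity of ASCDRO in both $\epsilon$ and $\lambda_0$, with no further assumption on the losses. If a smaller bound on $\bar\kappa$ is available, as in the second part of Lemma 2, the complexity can be polynomial in $1/\lambda_0$.

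### 4.2 Moment-Tracking Algorithm: M-SCDRO

To estimate $\nabla\Phi$ we must follow $\lambda^*(w)$, which can move much faster than $w$. Write $\tau=C/\lambda\in[0,B]$ and $a_i=\ell_i/C$. Expanding $e^{\tau a_i}$ in powers of $\tau$ lets a few moments serve all temperatures.

> **Algorithm 2 (M-SCDRO).** Let $J=\lceil e^2B+\log m\rceil$. For $k=0,\dots,J$, initialize $S^{(k)}_1$ with the features $a_i(w)^kq_i(w)$. For $t=1,\dots,T$:
>
> 1. Let $S_t(\tau)=\sum_{k\le J}\tau^kS_t^{(k)}/k!$. Define $\hat g_t(\tau)$ and $\hat D_t(\tau)$ by (4).
> 2. Start from $[\tau_-,\tau_+]=[0,B]$ and bisect until $\tau_+-\tau_-\le1/m$. A midpoint with $\hat D_t\le\rho$ replaces $\tau_-$, and any other midpoint replaces $\tau_+$.
> 3. Set $(y_t,w_{t+1})=\mathrm{Step}_{\mathcal W}(w_t,\hat g_t(\tau_-))$.
> 4. Update every $S^{(k)}$ by (3), using one common index.
>
> Return $\hat w=y_t$ for a uniformly random $t\in[T]$.

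**Theorem 2.** Suppose Assumptions 1 and 2 hold and $0<\epsilon\le\bar G$. For a sufficiently large absolute constant $c$, set $m=\lceil c(1+1/\rho)Be^B\bar G^2/\epsilon^2\rceil$ and $T=m\lceil8\bar L\Delta/(\bar G\epsilon)\rceil$. Then Algorithm 2 achieves $\mathbb E\,\mathcal G_\Phi(\hat w)\le\epsilon$ with complexity
$$
O\Big(\Big(1+\frac1\rho\Big)Be^B\Big(\frac{\bar G\bar L\Delta}{\epsilon^3}+\frac{\bar G^2}{\epsilon^2}\Big)\Big).
$$

**Remark:** No curvature of $F$ in $\lambda$ is assumed. An iteration takes one projection and $O(J(d+\log(Bm)))$ arithmetic operations, independently of $n$.

## 5 Lower Bounds

### 5.1 Optimality of the Rates

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $G,L,\Delta,\lambda_0>0$, $B\ge1$ and $0<\rho\le B$. Put
$$
G_0=\min\{G,\sqrt{L\lambda_0}\},\qquad \Delta_0=\min\Big\{\Delta,\frac{\rho G_0^2}{BL}\Big\},
$$
and let $0<\epsilon\le\min\{\rho/4,\ cL\Delta_0/G_0\}$. Suppose a randomized algorithm achieves $\mathcal G_F\le\epsilon$, or $\mathcal G_\Phi\le\epsilon$, with probability at least $1/2$ on every instance satisfying Assumptions 1 and 2. Then its complexity is
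$$
\Omega\Big(\frac{\rho e^B}{B}\cdot\frac{G_0L\Delta_0}{\epsilon^3}\Big).
$$

**Remark:** By Markov's inequality, the bound also applies to guarantees in expectation. For fixed $G,L,C,\rho,\Delta$, large $B$, and $\epsilon$ below an inverse power of $B$, both criteria therefore have complexity $e^BB^{\pm O(1)}\epsilon^{-3}$. The hard instances have a bounded domain. Their sample size, dimension and diameter grow as $\epsilon\to0$, and none of these quantities enters the upper bounds.

Combining Corollary 1(a), Lemma 2 and Theorem 3 gives a regime in which every parameter is matched.

**Corollary 2.** Suppose $B\le G\le\sqrt{L\lambda_0}$, $\Delta\le\rho G^2/(BL)$ and $\rho e^B\ge B$. Let $\epsilon\le c\min\{L\Delta/G,\ \rho^2G/(L\Delta)\}$ for a small absolute constant $c$. Then the complexity of achieving $\mathcal G_F\le\epsilon$ with probability $3/4$ is
$$
\Theta\Big(\frac{\rho\lambda_0}{C}\,e^{C/\lambda_0}\,\frac{GL\Delta}{\epsilon^3}\Big).
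$$

### 5.2 Separation of the Two Criteria

**Theorem 4.** Let $B$ exceed an absolute constant and let $0<\epsilon\le Ge^{-B/2}/32$. There are a radius $\rho\in[1/3,1/2]$ and two one-dimensional instances satisfying Assumption 1, with affine losses and $\bar\kappa\le3$, for which the following holds. Any algorithm that achieves $\mathcal G_\Phi\le\epsilon$ with probability $3/4$ on both needs $\Omega\big(e^BG^2/(B^2\epsilon^2)\big)$ samples.

**Remark:** Take $G=C=1$ and $\epsilon=e^{-B/2}/32$. Stationarity of $F$ then costs $\epsilon^{-3}\,\mathrm{polylog}(1/\epsilon)$ by Corollary 1, while stationarity of $\Phi$ costs $\Omega(\epsilon^{-4}/\log^2(1/\epsilon))$. Hence $e^B$ cannot be replaced by $\bar\kappa$ in Theorem 2.

## 6 Conclusions

We determined the dependence of non-convex KL-constrained DRO on the accuracy and on $e^{C/\lambda_0}$, for both the reformulation and the robust objective. For the reformulation, the exponential is only the worst-case value of a second moment. Outside the regime of Corollary 2, and for $\Phi$, our upper and lower bounds still differ by polynomial factors in the problem constants. The lower bounds do not cover algorithms that revisit indices of their choice.

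## A Preliminary Lemmas

For fixed $w$, we also view $Z,p,D,\kappa$ as functions of $\tau=C/\lambda$. Let $\psi(\tau)=\log Z(\tau)$ and $r_i=np_i\le e^\tau$. Then $\psi''$ and $\psi'''$ are the second and third central moments of $a_i\in[0,1]$ under $p$. Consequently,
$$
|\psi'''|\le\psi''\le1,\qquad D(\tau)=\tau\psi'-\psi=\int_0^\tau s\,\psi''(s)\,ds,\qquad e^{D(\tau)}\le\kappa(\tau)=\frac{Z(2\tau)}{Z(\tau)^2}\le e^\tau. \tag{6}
$$
The bound $e^D\le\kappa$ is Jensen's inequality.

### A.1 Proof of Lemma 1

(a) Differentiating (2) gives the gradient, and (6) gives the claims about $D$. The bounds on $F$ and $\nabla F$ follow from $0\le\lambda\log Z\le C$ and $\rho,D\in[0,B]$.

Let $b_i=(\nabla\ell_i,-\ell_i/\lambda)$, so that $\|b_i\|\le\bar G$ and $\nabla\log p_i=(b_i-\sum_jp_jb_j)/\lambda$. Along a segment with unit direction $\nu$, the derivative of $\nabla F$ is almost everywhere
$$
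\Big(\sum_ip_i\,\partial_\nu\nabla\ell_i,\ 0\Big)+\frac1\lambda\mathrm{Cov}_p(b)\,\nu .
$$
Its norm is at most $\bar L$.

(b) We have $\lambda^*\le\tilde\lambda$ because $D(w,\tilde\lambda)<\rho$. The vector $p(w,\lambda^*)$ is feasible, maximizes $\sum_ip_i\ell_i-\lambda^*\mathrm{KL}(p)$, and satisfies $(\lambda^*-\lambda_0)(D-\rho)=0$. It is therefore the unique maximizer in (1). This gives the value of $\Phi$, and Danskin's theorem gives the gradient.

The function $\mathrm{KL}$ is $1$-strongly convex in $\|\cdot\|_1$. So the maximizers $p,p'$ at $w,w'$ satisfy
$$
\lambda_0\|p-p'\|_1^2\le\sum_i(p_i-p_i')(\ell_i(w)-\ell_i(w'))\le G\|p-p'\|_1\|w-w'\|.
$$
Thus $\nabla\Phi$ is $(L+G^2/\lambda_0)$-Lipschitz. ∎

### A.2 Proof of Lemma 2

The bound $n$ is immediate, and the bound $e^B$ is in (6). Taylor's formula gives $r\log r-r+1=(r-1)^2I(r)$, where
$$
I(r)=\int_0^1\frac{1-s}{1+s(r-1)}\,ds
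$$
is decreasing. The integral shows that $I(e^B)\ge e^{-B}/2$, and the closed form shows that $I(e^B)\ge(B-1)e^{-B}$. Hence $I(e^B)\ge Be^{-B}/4$. Averaging over $r=r_i\le e^B$ gives $\kappa(x)-1\le4e^BD(x)/B$, which proves the third bound.

Under the variance condition, $\psi''(0)\ge8\rho$. By (6), $\psi''(s)\ge e^{-s}\psi''(0)$, so $D(1)\ge8\rho(1-2/e)>2\rho$. Thus $D\le2\rho$ forces $\tau<1$, and then $\kappa(\tau)\le e$. ∎

## B Proofs in Section 4.1

### B.1 Technical Lemmas

**Lemma 3.** Let $X_i=A_iP(\ell_i/\lambda)q_i$, where $A_i=1$ or $A_i=a_i$, and $0\le P,P'\le\exp$ on $[0,\infty)$. Run (3) along points $x_t\in\mathcal W\times[\lambda_0,\infty)$. Suppose that $\|x_{t+1}-x_t\|\le\gamma$ and that $x_{t+1}$ is chosen before the index used for $S_{t+1}$. Define
$$
V_t=\frac{\|S_t-\mathbb E_iX_i(x_t)\|^2}{\mathbb E_ie^{2\ell_i(w_t)/\lambda_t}} .
$$
Then $\mathbb EV_t\le200/m$ for all $t$, and $\mathbb P(\max_{t\le T}V_t>a)\le200(m+T)/(m^2a)$ for all $a>0$.

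*Proof.* Put $h_i=e^{\ell_i/\lambda}$. Each of $\ell_i/\lambda$, $a_i$ and $q_i$ is Lipschitz with constant $\bar G/\lambda_0+L/\bar G=\bar L/\bar G$. So each changes by at most $1/(2m)$ in one step. Since $\|q_i\|\le\sqrt3$,
$$
\|X_i(x_t)\|\le4h_i(x_t),\qquad \|X_i(x_{t+1})-X_i(x_t)\|\le\frac{\sqrt e\,(2\sqrt3+1)}{2m}h_i(x_t)\le\frac4mh_i(x_t).
$$
The error at time $t+1$ is $1-1/m$ times the error at time $t$, plus the centered version of $X_i(x_{t+1})-(1-1/m)X_i(x_t)$. Before centering, this vector has norm at most $8h_i(x_t)/m$.

The denominator of $V_{t+1}$ is fixed before the draw, and it is at least $e^{-1/m}$ times the denominator of $V_t$. Conditionally on the past, therefore,
$$
\mathbb E_tV_{t+1}\le e^{1/m}\Big[\Big(1-\frac1m\Big)^2V_t+\frac{64}{m^2}\Big]\le\Big(1-\frac1m\Big)V_t+\frac{200}{m^2}.
$$
Since $\mathbb EV_1\le16/m$, the first claim follows by induction. The second is the maximal inequality for the non-negative supermartingale $V_t+200(T-t)/m^2$. ∎

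**Lemma 4.** If $\zeta:=\|S-\mathbb E_ie^{\ell_i/\lambda}q_i\|/Z\le1/2$, then the estimates (4) satisfy
$$
\Big\|\hat g-\sum_ip_i\nabla\ell_i\Big\|\le4\bar G\zeta,\qquad |\hat D-D|\le(4\tau+2)\zeta .
$$

*Proof.* Write the exact mean as $(Z,\bar u,\bar v)$. Since $Z\ge1$, we have $|\hat s-Z|\le\zeta Z$ and $\hat s\ge Z/2$. Since $|\bar u|\le Z$ and $\|\bar v\|\le Z$, both $|u/\hat s-\bar u/Z|$ and $\|v/\hat s-\bar v/Z\|$ are at most $4\zeta$. Also $|\log\hat s-\log Z|\le2\zeta$. The projection cannot increase the error, because the exact gradient lies in the ball. ∎

**Lemma 5.** Let $\Psi$ be $\bar L$-smooth on $\mathcal Y$, let $x\in\mathcal Y$, and let $(y,x^+)=\mathrm{Step}_{\mathcal Y}(x,z)$. Then
$$
\mathrm{dist}\big(0,\nabla\Psi(y)+N_{\mathcal Y}(y)\big)\le\frac2\gamma\big(\Psi(x)-\Psi(x^+)\big)+3\|z-\nabla\Psi(x)\|+3\bar L\gamma .
$$

*Proof.* Let $\mu=\bar L\|y-x\|$ and $\varepsilon=\|z-\nabla\Psi(x)\|$. The projection gives $-z-\bar L(y-x)\in N_{\mathcal Y}(y)$, so the left side is at most $2\mu+\varepsilon$. It also gives $\langle z,y-x\rangle\le-\bar L\|y-x\|^2$.

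The step length is $h=\min\{\gamma,\mu/\bar L\}$, and $h\mu\ge\gamma\mu-\bar L\gamma^2$. By smoothness,
$$
\Psi(x^+)-\Psi(x)\le-h\mu+\gamma\varepsilon+\tfrac12\bar L\gamma^2\le-\gamma\mu+\gamma\varepsilon+\tfrac32\bar L\gamma^2 .
$$
Solving for $\mu$ proves the claim. ∎

### B.2 Proof of Theorem 1

Apply Lemma 3 with $P=\exp$ and $A_i=1$, and let
$$
\mathcal E=\Big\{\max_{t\le T}V_t\le\frac{\rho^2}{48^2B^2\kappa}\Big\}.
$$
For large $c$ we have $\mathbb P(\mathcal E)\ge1-\delta$ and $\bar L\gamma=\bar G/(2m)\le\rho/8$.

We show by induction that, on $\mathcal E$, every $t\le T$ satisfies $D(x_t)\le2\rho$ and
$$
\min\{\mathcal G_F(y_t),\rho/2\}\le\frac2\gamma\big(F(x_t)-F(x_{t+1})\big)+30\bar G\sqrt{\kappa V_t}+3\bar L\gamma. \tag{7}
$$
Assumption 2 gives $D(x_1)\le2\rho$. Suppose $D(x_t)\le2\rho$. The relative error in Lemma 4 is then
$$
\zeta_t=\sqrt{\kappa(x_t)V_t}\le\sqrt{\kappa V_t}\le\frac{\rho}{48B},
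$$
so $|\hat D_t-D(x_t)|\le6B\zeta_t\le\rho/8$. By Lemma 1, $D$ is $\bar L$-Lipschitz, so it changes by at most $\rho/8$ along one step.

If the guard is triggered, then $D\ge5\rho/4$ along the whole step. The step cannot reach $\tilde\lambda$, where $D<\rho$, so it has length $\gamma$. Since $\partial_\lambda F=\rho-D$, the value of $F$ drops by at least $\gamma\rho/4$, which gives (7). Moreover $D(x_{t+1})\le D(x_t)$.

Otherwise, $D(x_{t+1})\le3\rho/2+\rho/8+\rho/8\le2\rho$. The gradient error is at most $(4\bar G+6B)\zeta_t\le10\bar G\sqrt{\kappa V_t}$, and Lemma 5 gives (7). This completes the induction.

Now average (7) over $t$ on $\mathcal E$ and use $\mathbb EV_t\le200/m$:
$$
\mathbb E\big[\mathbf 1_{\mathcal E}\min\{\mathcal G_F(\hat x),\rho/2\}\big]\le\frac{4\bar L\Delta}{\bar GK}+30\bar G\sqrt{\frac{200\kappa}m}+\frac{3\bar G}{2m}\le\frac\epsilon8 .\qquad∎
$$

### B.3 Proof of Corollary 1

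The algorithm uses $m(K+1)$ samples. For (a), take $\delta=1/8$ and apply Markov's inequality.

For (b), apply Theorem 1 with accuracy $\epsilon\rho/\bar G$ and $\delta=\epsilon/(2\bar G)$. Since $\mathcal G_F\le\bar G$, we have $\mathcal G_F\le(2\bar G/\rho)\min\{\mathcal G_F,\rho/2\}$. Hence $\mathbb E\,\mathcal G_F(\hat x)\le\epsilon/4+\bar G\delta\le\epsilon$.

In both cases, substituting $m$ and $K$ and using $B\le\bar G$ gives the stated complexity. ∎

## C Proofs in Section 4.2

### C.1 Technical Lemmas

The next lemma shows that when the weights have a large second moment, the divergence determines them more precisely. This compensates for the larger noise in $\hat D$.

**Lemma 6.** Fix $w$ and $\tau,\tau'\ge0$. Let $d_1=\|p(\tau)-p(\tau')\|_1$ and $d_2=|D(\tau)-D(\tau')|$. Then
$$
d_1\le|\tau-\tau'|,\qquad d_1^2\le2d_2,\qquad (\kappa(\tau)-1)\,d_1^2\le\frac{128\,e^\tau}{1+\tau}\,d_2^2 .
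$$

*Proof.* Order the two points as $\tau_1\le\tau_2$ and let $h=\tau_2-\tau_1$. The divergence of $p(\tau_2)$ from $p(\tau_1)$ equals $\int_{\tau_1}^{\tau_2}(s-\tau_1)\psi''(s)\,ds$. Pinsker's inequality and (6) give
$$
d_1^2\le\min\Big\{2d_2,\ h^2\max_{[\tau_1,\tau_2]}\psi''\Big\}, \tag{8}
$$
which proves the first two claims.

For the third, we may assume $\tau>0$. Put $v=\tau^2\psi''(\tau)$ and $h_0=\tau/(2+2\tau)$. If $|s-\tau|\le h_0$, then $s\ge\tau/2$, and by (6) $\psi''(s)$ is within a factor $2$ of $\psi''(\tau)$. Thus
$$
d_2\ge\min\{h,h_0\}\,\tau\psi''(\tau)/4 .
$$
If $h\le h_0$, then (8) gives $vd_1^2\le2h^2\tau^2\psi''(\tau)^2\le32d_2^2$. If $h>h_0$, then $v\le8(1+\tau)d_2$, and (8) gives $vd_1^2\le16(1+\tau)d_2^2$. In both cases,
$$
vd_1^2\le32(1+\tau)d_2^2. \tag{9}
$$

Finally, $|\sinh(ab)|\le|a|\sinh b$ for $|a|\le1$ and $b\ge0$. Therefore
$$
\kappa(\tau)-1=\tfrac12\mathbb E_{i,j}(r_i-r_j)^2=2\,\mathbb E_{i,j}\,r_ir_j\sinh^2\frac{\tau(a_i-a_j)}2\le4\sinh^2(\tau/2)\,\psi''(\tau)\le\frac{4e^\tau v}{(1+\tau)^2}.
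$$
The last step uses $1-e^{-\tau}\le2\tau/(1+\tau)$. Combining this with (9) finishes the proof. ∎

**Lemma 7.** In Algorithm 2, with all exact quantities evaluated at $w_t$, define
$$
\mathcal N_t^2=\sup_{\tau\in[0,B]}\frac{e^\tau\,\|S_t(\tau)-\mathbb E_ie^{\tau a_i}q_i\|^2}{Z(2\tau)} .
$$
Then $\mathbb E\mathcal N_t^2=O(e^B/m)$.

*Proof.* Let $P_J(u)=\sum_{k\le J}u^k/k!$ and $E(\tau)=S_t(\tau)-\mathbb E_iP_J(\tau a_i)q_i$. For fixed $\tau$, the vectors $S_t(\tau)$ and $S_t'(\tau)$ follow (3) with features $P_J(\tau a_i)q_i$ and $a_iP_J'(\tau a_i)q_i$. By Lemma 3, both $\|E(\tau)\|^2/Z(2\tau)$ and $\|E'(\tau)\|^2/Z(2\tau)$ have mean at most $200/m$.

Put $\varphi(\tau)=e^\tau\|E(\tau)\|^2/Z(2\tau)$. The logarithmic derivative of $e^\tau/Z(2\tau)$ lies in $[-1,1]$. Since $B\ge1$,
$$
\sup\varphi\le\int_0^B(\varphi+|\varphi'|)\,d\tau\le\int_0^Be^\tau\,\frac{3\|E\|^2+\|E'\|^2}{Z(2\tau)}\,d\tau .
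$$
So $\mathbb E\sup\varphi\le800e^B/m$.

For $u\in[0,B]$, the choice of $J$ gives $0\le e^u-P_J(u)\le e^uB^{J+1}/(J+1)!\le e^u/m$. Hence $\mathcal N_t^2\le2\sup\varphi+6e^B/m^2$. ∎

### C.2 Proof of Theorem 2

Fix an iteration, drop its index, and let $\tau^*=C/\lambda^*(w)$. We claim that
$$
\|\hat g(\tau_-)-\nabla\Phi(w)\|=O\Big(\bar G\sqrt{B(1+1/\rho)}\;\mathcal N+\bar G/m\Big). \tag{10}
$$
The left side is at most $2G$, so we may assume $\mathcal N\le1/2$. The relative error in Lemma 4 satisfies $\zeta(\tau)^2\le\kappa(\tau)e^{-\tau}\mathcal N^2\le\mathcal N^2$. The left side of (10) is therefore at most $4\bar G\mathcal N+G\|p(\tau_-)-p(\tau^*)\|_1$. If $\tau^*\in[\tau_-,\tau_+]$, Lemma 6 now proves (10).

Otherwise, let $\tau$ be the endpoint nearer to $\tau^*$, and put $\varepsilon=|\hat D(\tau)-D(\tau)|$. This endpoint was tested during the bisection, so one of the following holds:

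- $\tau^*<\tau=\tau_-$ and $\hat D(\tau)\le\rho=D(\tau^*)\le D(\tau)$;
- $\tau^*>\tau=\tau_+$ and $D(\tau)\le D(\tau^*)\le\rho<\hat D(\tau)$.

In both cases $|D(\tau)-D(\tau^*)|\le\varepsilon$ and $D(\tau)\ge\rho-\varepsilon$. By Lemma 4,
$$
\varepsilon^2\le16(1+\tau)^2\kappa(\tau)e^{-\tau}\mathcal N^2 .
$$

Let $d_1=\|p(\tau)-p(\tau^*)\|_1$. If $\kappa(\tau)-1\ge\min\{1,\rho/2\}$, Lemma 6 gives
$$
d_1^2\le2048(1+\tau)\frac{\kappa(\tau)}{\kappa(\tau)-1}\mathcal N^2=O\big(B(1+1/\rho)\mathcal N^2\big).
$$
If not, then $\kappa(\tau)<2$, and $D(\tau)\le\kappa(\tau)-1<\rho/2$ by (6). Hence $\varepsilon\ge\rho/2$, and
$$
d_1^2\le2\varepsilon\le4\varepsilon^2/\rho=O(\mathcal N^2/\rho).
$$
Since $\|p(\tau_-)-p(\tau)\|_1\le1/m$, this proves (10).

Apply Lemma 5 to $\Phi$ and average over $t$. Using $\Phi(w_1)-\inf\Phi\le\Delta$, (10) and Lemma 7, we obtain
$$
\mathbb E\,\mathcal G_\Phi(\hat w)\le\frac{4m\bar L\Delta}{\bar GT}+O\Big(\bar G\sqrt{\frac{(1+1/\rho)Be^B}{m}}\Big)\le\epsilon .\qquad∎
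$$

## D Proofs in Section 5

### D.1 Technical Lemmas

Let $M\ge40$ and $\theta\in\{\pm1\}^M$. Write $\mathrm{lcp}(v,\theta)$ for the length of the longest common prefix of a sign string $v$ and $\theta$. We build a function on $\mathcal Y=[0,M-1]\times[-1,1]^M$. At a point $(t,y)$, the vector $y$ holds a guess for $\theta$, and $t$ marks the position being edited.

For $t=k-1+u$ with $k\in[M-1]$ and $u\in[0,1]$, define the quadratic spline weights
$$
\omega_{k-1}=\tfrac12(1-u)^2,\qquad \omega_k=\tfrac12+u(1-u),\qquad \omega_{k+1}=\tfrac12u^2,
$$
and let all other $\omega_l$ vanish. These weights sum to one and have Lipschitz derivatives in $t$. Let $g(z)=(1-z)_+^2$. For $v\in\{\pm1\}^l$ with $1\le l\le M$, set
$$
\phi_v(t,y)=\omega_l(t)\;g\big(\|y_{<l}-v_{<l}\|^2\big)\;\frac{1+v_ly_l}2 .
$$
Finally, let
$$
H=\sum_v\mathrm{lcp}(v,\theta)\,\phi_v,\qquad U_\theta=t/8-H .
$$

Let $\sigma=\mathrm{sign}(y)$, with $\mathrm{sign}(0)=1$. If $v_{<l}\ne\sigma_{<l}$, then $\phi_v$ and $\nabla\phi_v$ vanish at $(t,y)$. So **at most six strings are active at any point**, meaning that their value or gradient is non-zero. These strings do not depend on $\theta$, and $\sum_v\phi_v\le1$.

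Each factor of $\phi_v$ is bounded, Lipschitz and smooth with absolute constants. At most twelve strings are active at any pair of points. Hence every sum $\sum_v\pm\phi_v$ is Lipschitz and smooth with absolute constants.

**Lemma 8.** Let $\delta_0=10^{-4}$. If $\mathrm{dist}(0,\nabla U_\theta(t,y)+N_{\mathcal Y}(t,y))\le\delta_0$, then $\mathrm{lcp}(\mathrm{sign}(y),\theta)\ge M-2$.

*Proof.* Put $j=\mathrm{lcp}(\sigma,\theta)$, $z_l=\|y_{\le l}-\sigma_{\le l}\|^2$ and $b_l=(1-\theta_ly_l)/2$, with $z_{-1}=z_0=b_0=0$. With $\sigma$ and $j$ held fixed, the value and gradient of $H$ at our point are those of $\sum_l\omega_lH_l$, where
$$
H_l=g(z_{l-1})\,c_l,\qquad c_l=\begin{cases}l-b_l,&l\le j+1,\\ j,&l>j+1.\end{cases}
$$
In particular,
$$
\partial_tH=(1-u)(H_k-H_{k-1})+u(H_{k+1}-H_k). \tag{11}
$$

Write $\partial_l=\theta_l\,\partial/\partial y_l$. By hypothesis, $U_\theta$ has derivative at least $-\delta_0$ in every feasible unit direction. Thus
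$$
\partial_lH>\delta_0\quad\text{implies}\quad b_l=0. \tag{12}
$$
For $1\le l\le j$, moving $y_l$ toward $\theta_l=\sigma_l$ decreases no factor of any $H_{l'}$. Therefore
$$
\partial_lH\ge\omega_l\,g(z_{l-1})/2\qquad(1\le l\le j). \tag{13}
$$

If $t=0$, then $\partial_1H=1/4$, so $b_1=0$. This gives $\partial_tU_\theta=-7/8$, a contradiction. Hence $t>0$. Decreasing $t$ is then feasible, so $\partial_tH\ge1/8-\delta_0\ge1/9$.

For every $l$ we have $H_{l+1}-H_l\le g(z_l)(c_{l+1}-c_l)$. The increment $c_{l+1}-c_l$ is at most $2$, and it is non-positive for $l\ge j+1$. So (11) implies
$$
j\ge k-1,\qquad \Gamma:=g(z_{k-1})\ge1/18 .
$$
If $t=M-1$, then $k=M-1$ and the lemma follows. Suppose instead that $t<M-1$. Increasing $t$ is then feasible, so $\partial_tH\le1/7$. We derive a contradiction in two cases.

*Case 1: $j\ge k$.* By (13), $\partial_kH\ge\Gamma/4$. So $b_k=0$, which gives $c_k=k$ and $z_k=z_{k-1}=:z$.

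If $z>0$, move $y_{<k}$ toward $\theta_{<k}$ at unit speed. No $H_l$ decreases, and $\omega_kH_k$ grows at rate at least $2k\sqrt{z\Gamma}$. Thus $2k\sqrt{z\Gamma}\le\delta_0$, which also holds when $z=0$. It follows that $k\Gamma\ge k-2kz\ge k-1/2$. Hence $\Gamma\ge1/2$ and $H_k-H_{k-1}\ge1/2$. Now (11) gives
$$
\tfrac17\ge\partial_tH\ge\tfrac12(1-u)+u\Gamma(1-b_{k+1}).
$$
This forces $u\ge1/2$ and $b_{k+1}>0$. But $\partial_{k+1}H=u^2\Gamma/4\ge1/32$, contradicting (12).

*Case 2: $j=k-1$.* Here $H_{k+1}\le H_k$, so (11) gives $(1-u)\Gamma\ge1/18$. If $k\ge2$, then (13) gives $\partial_{k-1}H\ge(1-u)^2\Gamma/4\ge1/1296>\delta_0$. Thus $b_{k-1}=0$, which also holds when $k=1$.

Let $a=1-b_k=(1-|y_k|)/2$ and $\nu=j\,|g'(z_k)|$. Then $z_k=z_{k-1}+4a^2$. Using the convexity of $g$ for the last inequality,
$$
H_{k-1}=\Gamma j,\qquad H_k=\Gamma(j+a),\qquad H_{k+1}=g(z_k)\,j\le\Gamma j-4a^2\nu .
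$$
By (11), $0<\partial_tH\le a\,[(1-2u)\Gamma-4ua\nu]$. Hence $4ua\nu\le(1-2u)\Gamma$, and
$$
\partial_kH=\frac{\omega_k\Gamma}2-2u^2a\nu\ge\frac\Gamma4-\frac{u(1-2u)\Gamma}2\ge\frac{3\Gamma}{16}>\delta_0 .
$$
Since $b_k\ge1/2$, this contradicts (12). ∎

**Lemma 9.** Let $\theta$ be uniform on $\{\pm1\}^M$, with $M\ge40$ and $0<\alpha M\le1/2$. A randomized procedure adaptively chooses strings $v$. For each it observes a fresh random sign with mean $\alpha\,\mathrm{lcp}(v,\theta)$. Suppose the number $Q$ of observations is bounded and $\mathbb EQ\le M/(32000\alpha^2)$. Then the procedure guesses the first $M-2$ symbols of $\theta$ with probability at most $1/4$.

*Proof.* We condition on the internal randomness and add extra information to the transcript. Maintain a confirmed prefix $\bar v$ of $\theta$, initially empty. Before each observation, repeat the following step for as long as possible.

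> If some extension of $\bar v$ by $k\ge1$ symbols is a prefix of $\theta$ with posterior probability $\pi>e^{1-k/16}$, take the first such extension and reveal whether it is a prefix. If it is, it becomes the new $\bar v$.

The repetition stops, because each answer either lengthens $\bar v$ or shrinks the support of the posterior.

An extra answer has entropy at most $\pi\log(e/\pi)\le\pi k/16$. This is $1/16$ of the expected increase in the length of $\bar v$. That length never exceeds $M$, so the extra answers contribute at most $M/16$ to the mutual information in total.

Now consider an observation at $v$. If $v$ does not extend $\bar v$, then $\mathrm{lcp}(v,\theta)$ is already known and the observation carries no information. Otherwise, let $Y=\mathrm{lcp}(v,\theta)-|\bar v|$. Under the posterior, $\mathbb P(Y\ge k)\le e^{1-k/16}$ for all $k\ge1$. Hence
$$
\mathbb EY^2\le2e\sum_{k\ge1}ke^{-k/16}\le1500 .
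$$
The information in the observation is at most its average KL divergence from a sign with mean $\alpha|\bar v|$. Bounding KL by $\chi^2$, this is at most
$$
\frac{\alpha^2\,\mathbb EY^2}{1-\alpha^2|\bar v|^2}\le2000\alpha^2 .
$$

By the chain rule, the total information is at most $M/16+2000\alpha^2\mathbb EQ\le M/8$. Fano's inequality bounds the success probability by
$$
\frac{M/8+\log2}{(M-2)\log2}\le\frac14 .\qquad∎
$$

### D.2 Proof of Theorem 3

**The losses.** We choose $\alpha$ and $M$ below, with $\alpha$ rational and $\alpha M\le1/2$. Let the $\xi_v$ be independent signs with means $\alpha\,\mathrm{lcp}(v,\theta)$, and put
$$
f_\xi=\alpha t/8-\sum_v\xi_v\phi_v .
$$
Then $\mathbb Ef_\xi=\alpha U_\theta$ and $|f_\xi|\le2$. Also, $f_\xi$ is $A$-Lipschitz and $A$-smooth for an absolute constant $A\ge1$. Set
$$
q=\frac\rho B,\qquad \beta=\frac{G_0}L,\qquad \eta=\frac{G_0^2}{8A^2L\lambda_0}\le\frac18,\qquad \mathcal W=\beta\mathcal Y .
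$$
Pick a rational $\pi$ with $q/4\le\pi e^B\le q/2$. A random loss is identically zero with probability $1-\pi$. With probability $\pi$ it is
$$
\ell_\xi(w)=C+\lambda_0\log\frac{1+\eta f_\xi(w/\beta)}2 .
$$
All probabilities are rational. So this law is uniform over a list of $n$ losses with repetitions, and one $n$ works for all $\theta$.

The argument of the logarithm lies in $[3/8,5/8]$, and $B\ge1$, so $0\le\ell_\xi\le C$. The gradient of $\ell_\xi$ has norm at most $\frac43\lambda_0\eta A/\beta\le G$. Its Lipschitz constant is at most $2\lambda_0\eta A^2/\beta^2\le L$. Thus Assumption 1 holds.

**The objective.** We have
$$
Z(w,\lambda_0)=1-\pi+\frac{\pi e^B}2\big(1+\eta\alpha U_\theta(w/\beta)\big)\in[1,2].
$$
At $\lambda_0$, the non-zero losses have total weight at most $q/2$ and satisfy $np_i\le e^B$. The zero losses satisfy $np_i\le1$. Hence $D(w,\lambda)\le D(w,\lambda_0)\le qB/2=\rho/2$.

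It follows that $\Phi=\lambda_0\log Z(\cdot,\lambda_0)$ and $\partial_\lambda F\ge\rho/2>\epsilon$. So $\mathcal G_F(w,\lambda)\le\epsilon$ forces $\lambda=\lambda_0$ and $\mathcal G_\Phi(w)\le\epsilon$, and it suffices to treat $\mathcal G_\Phi$. The gradient is
$$
\nabla\Phi(w)=\frac{\lambda_0\pi e^B\eta\alpha}{2Z\beta}\,\nabla U_\theta(w/\beta),
$$
and the scalar factor is at least $qG_0\alpha/(128A^2)$.

**The parameters.** Let $\alpha_0=128A^2\epsilon/(\delta_0qG_0)$. Choose a rational $\alpha\in[\alpha_0,2\alpha_0]$ and set
$$
M=\Big\lfloor\frac{L\Delta_0}{2qG_0^2\alpha}\Big\rfloor .
$$
The definition of $\Delta_0$ gives $\alpha M\le1/2$. For small enough $c$, we have $M\ge40$ and $M=\Theta(L\Delta_0/(G_0\epsilon))$.

The values of $U_\theta$ lie in an interval of length $2M$. So those of $\Phi$ lie in an interval of length $\lambda_0q\eta\alpha M/2\le\Delta_0$. Assumption 2 therefore holds at $x_1=(0,\lambda_0)$. By Lemma 8, any $w$ with $\mathcal G_\Phi(w)\le\epsilon$ reveals the first $M-2$ symbols of $\theta$.

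**The reduction.** Draw $\theta$ uniformly. A round of the oracle can be simulated in the setting of Lemma 9. With probability $1-\pi$, return zeros. Otherwise, observe $\xi_v$ for the at most twelve strings that are active at the two queried points. These signs determine both values and both gradients.

For $N$ rounds this gives $\mathbb EQ\le12\pi N$. By Lemma 9, success with probability $1/2$ requires
$$
N=\Omega\Big(\frac M{\pi\alpha^2}\Big)=\Omega\Big(\frac{L\Delta_0}{G_0\epsilon}\cdot\frac{e^B}q\cdot\frac{q^2G_0^2}{\epsilon^2}\Big)=\Omega\Big(\frac{\rho e^B}B\cdot\frac{G_0L\Delta_0}{\epsilon^3}\Big).\qquad∎
$$

### D.3 Proof of Theorem 4

Put
$$
h=e^{-B/2},\qquad \vartheta=\frac{32\epsilon}{Gh}\le1,\qquad b=\frac G2\tanh\frac{(B-1+\vartheta/2)h}2 .
$$
On $\mathcal W=[0,r]$, consider the three losses
$$
0,\qquad C(1-h)+(b+G/2)w,\qquad C+(b-G/2)w,
$$
with frequencies $1-2\pi,\ \pi,\ \pi$, where $\pi\in[1/3,2/5]$. For small $r>0$ they satisfy Assumption 1. Every $np_i$ is at most $3$, so $\bar\kappa\le3$.

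We work at $w=0$ with $\tau\in[B-1,B]$, and write $D(\pi,\tau)$ for the divergence. Let $W(\tau)=e^{\tau(1-h)}+e^\tau$, so that $Z=1-2\pi+\pi W$. The zero losses have total weight $P_0=(1-2\pi)/Z=O(e^{-B})$. Hence $\psi''\le P_0+h^2=O(e^{-B})$, and
$$
\partial_\tau D\le c_1Be^{-B}
$$
for an absolute constant $c_1$. Next, $D=\tau(1-P_0)W'/W-\log Z$ and $\partial_\pi P_0=-W/Z^2$. For large $B$ this gives
$$
\partial_\pi D=\frac{\tau W'}{Z^2}-\frac{W-2}Z=-\frac1\pi+O(Be^{-B})\le-1 .
$$

Let $\rho=D(1/3,B-1)$. As $B\to\infty$ this tends to $\log(3/2)\in(1/3,1/2)$. The first instance has $\pi=1/3$, so its optimal inverse temperature at $w=0$ is $\tau^*=B-1$. The second instance has a rational frequency $\pi'$ with
$$
c_1\vartheta Be^{-B}\le\pi'-1/3\le2c_1\vartheta Be^{-B}.
$$
The two derivative bounds give $D(\pi',B-1+\vartheta)\le\rho$, so this instance has $\tau^*\ge B-1+\vartheta$.

By Lemma 1,
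$$
\Phi'(0)=(1-P_0)\Big(b-\frac G2\tanh\frac{\tau^*h}2\Big).
$$
For large $B$, we have $1-P_0\ge2/3$ and $\tanh'\ge3/4$ on $[0,Bh/2]$. So $\Phi'(0)\ge G\vartheta h/16=2\epsilon$ in the first instance, and $\Phi'(0)\le-2\epsilon$ in the second. By smoothness, for small enough $r$ the only $\epsilon$-stationary point is $0$ in the first instance and $r$ in the second.

A successful algorithm therefore distinguishes the two instances with probability $3/4$. The KL divergence between the laws of one sample is
$$
O\big((\pi'-1/3)^2\big)=O\big(B^2e^{-B}\epsilon^2/G^2\big).
$$
By Pinsker's inequality, $\Omega\big(e^BG^2/(B^2\epsilon^2)\big)$ samples are needed. ∎
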